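# How Beneficial Can Errors Be? Sharp Speed Limits for Policy Gradient with a Fixed Proxy Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

Shang et al. (2026) showed that an incorrect proxy reward can make policy gradient raise the ground truth reward faster. For softmax policies with orthonormal features, their proxy reaches an optimal output of initial probability $p$ in time $O(1/p)$. We determine how much faster a fixed proxy can be. Four outputs already allow time $O(p^{-3/4})$, and we find the optimal exponent for every number of outputs. When that number is unrestricted, the least possible time is $\exp\big((2.216\ldots+o(1))\sqrt{\ln(1/p)}\big)$. If the proxy must tolerate constant perturbations of the initial logits, it is $\exp\big((1+o(1))\sqrt{\ln(1/p)\ln\ln(1/p)}\big)$, and REINFORCE succeeds with $p^{-o(1)}$ samples. The proxies attaining these limits give partial credit to wrong outputs that share no features with the correct one, a type of error previously categorized as harmful. As an application, we show that the probability below which errors are always benign up to time $T$ is $\exp(-(0.2036\ldots+o(1))\ln^2T)$. The previous guarantee required it to be exponentially small in $T$.

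## 1 Introduction

Reinforcement learning for language models usually optimizes a *proxy* reward in place of the *ground truth* reward that defines success. Shang et al. [11] categorized discrepancies between the two by their effect on policy gradient, and proved that some are beneficial. In their main example the features are orthonormal and the optimal output has initial probability $p$. Training on the ground truth takes time $\Omega(p^{-14/13})$, whereas a proxy that rewards only the optimal output takes time $O(1/p)$.

One might expect that no proxy does better. Sampling the optimal output once takes about $1/p$ attempts, and orthonormal features leave no room for generalization from other outputs.

In this work, we show that this expectation fails by a superpolynomial margin, and we identify the true limit (Section 3). Table 1 gives an overview. Each new entry consists of a bound valid for all instances and an example that matches it.

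| Quantity (orthonormal features) | From [11] | This work |
|---|---|---|
| Least time, $n$ outputs | $O(1/p)$ | $\tilde\Theta(p^{-1/\kappa_{n-1}})$, with $\kappa_N=c\ln N+O(1)$ |
| Least time, any number of outputs | $O(1/p)$ | $\exp\big((1+o(1))\sqrt{(2/c)\ln(1/p)}\big)$ |
| Least time, perturbed initial logits | $O(1/p)$ | $\exp\big((1+o(1))\sqrt{\ln(1/p)\ln\ln(1/p)}\big)$ |
| Probability below which errors are benign until time $T$ | $e^{-O(T)}$ suffices | $\exp\big(-(c/2+o(1))\ln^2T\big)$ |

*Table 1: **Overview of results.** The constant $c=0.40726\ldots$ and the rational numbers $\kappa_N$ are defined in Section 3.3.*

The speedup comes from the softmax normalizer. A suitable proxy hands probability from one group of wrong outputs to a larger and less likely group, and then to another. Each handover shrinks the normalizer, so the optimal output becomes more probable before its own logit has moved appreciably. Our main technical result is that no fixed reward exploits this effect more efficiently.

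The same mechanism can lift an output that should have stayed rare. In Section 4 we use it to determine how improbable an output must be for errors on it to be benign.

## 2 Preliminaries

Let $\mathcal Y$ be a finite set of outputs, and let $r_{\mathrm G},r_{\mathrm P}:\mathcal Y\to[-1,1]$ be the ground truth and proxy rewards. Their expectations under a policy $\pi_\theta$ are $V_{\mathrm G}(\theta)$ and $V_{\mathrm P}(\theta)$, and $y_\star$ is the unique maximizer of $r_{\mathrm G}$. We refer to three error types from [11].

- **Beneficial Error I:** a likely output of mediocre quality receives low proxy reward.
- **Benign Error II:** the error concerns only outputs that are improbable at initialization.
- **Harmful Error II:** a poor output $y$ that is more likely than $y_\star$ receives a proxy reward with $V_{\mathrm P}(\theta_0)<r_{\mathrm P}(y)<r_{\mathrm P}(y_\star)$.

## 3 The Limits of Beneficial Reward Errors

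Section 3.1 fixes the setting and Section 3.2 introduces the proxies. Section 3.3 shows that they are optimal. Section 3.4 treats perturbed initial policies and sampled gradients.

### 3.1 Technical Setting

**Policy parameterization.** As in the main theorem of [11], $\pi_\theta(y)\propto\exp\langle\phi(y),\theta\rangle$ with orthonormal features $\phi(y)$. We write $\pi_t:=\pi_{\theta_t}$ and $f_t(y):=\langle\phi(y),\theta_t\rangle$.

**Optimization.** Under the gradient flow $\frac{d}{dt}\theta_t=\nabla V_{\mathrm P}(\theta_t)$, the logits obey [11, Proposition 1]
$$\tfrac{d}{dt}f_t(y)=\pi_t(y)\big(r_{\mathrm P}(y)-V_{\mathrm P}(\theta_t)\big).\tag{1}$$

**Objective.** Fix $\epsilon\in(0,1/2]$, and let $t_\star$ be the first time at which $\pi_t(y_\star)\ge1-\epsilon$. For the binary ground truth $r_{\mathrm G}(y)=\mathbb 1[y=y_\star]$, this is when $V_{\mathrm G}$ becomes $\epsilon$-optimal. Let $\mathsf T_n(p)$ be the infimum of $t_\star$ over all proxies and all initial policies with $|\mathcal Y|=n$ and $\pi_0(y_\star)\le p$. Let $\mathsf T(p):=\inf_n\mathsf T_n(p)$.

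**Baseline.** If $r_{\mathrm P}$ is constant outside $y_\star$, then $\frac d{dt}\pi_t(y_\star)\le2\|\nabla\pi_t(y_\star)\|^2\le4\pi_t(y_\star)^2$, so $t_\star\ge(1/p-2)/4$. This applies to the binary ground truth and to the beneficial proxy of [11].

### 3.2 Partial Credit for Unrelated Wrong Outputs

Define
$$u_y:=e^{-f_t(y)},\qquad w_y:=e^{-f_0(y)},\qquad Z:=\sum\nolimits_y 1/u_y,\qquad s(t):=\int_0^t\frac{dt'}{Z},$$
so that $\pi_t(y)=1/(Zu_y)$. We call $s$ the *clock*. The variables $u_y$ were used earlier by Barzdukas et al. [1].

**Proposition 1** (Proof deferred to Appendix A.2). *The clock is a bijection of $[0,\infty)$. As functions of $s$,*
$$\frac{du_y}{ds}=V_{\mathrm P}-r_{\mathrm P}(y),\qquad\sum\nolimits_y\ln\frac{u_y}{w_y}=0,\qquad t=\int_0^sZ\,ds'.\tag{2}$$
*Moreover, $V_{\mathrm P}$ is non-decreasing, so each $u_y$ is convex and $2$-Lipschitz in $s$.*

If $w_y=1/\pi_0(y)$, the clock must advance by order $1/p$ before $y_\star$ can dominate. The corresponding training time is short when $Z$ is small.

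By (2), whatever one logit loses, the others gain. When a single output replaces the most likely one, it collects the entire gain and $Z$ recovers. When a larger group takes over jointly, the gain is divided and $Z$ stays small for a long time. This motivates the following proxies.

**Definition 1.** A *ladder* is a partition of $\mathcal Y$ into *rungs* $\mathcal Y_1,\dots,\mathcal Y_L,\mathcal Y_{L+1}=\{y_\star\}$, with the proxy reward $r_{\mathrm P}(y)=(j-1)/L$ for $y\in\mathcal Y_j$.

The smallest useful example is
$$\pi_0\propto(1,\;p^{3/4},\;p^{3/4},\;p),\qquad r_{\mathrm G}=(0,0,0,1),\qquad r_{\mathrm P}=(0,\tfrac12,\tfrac12,1).$$
Here the ground truth needs time $\Omega(1/p)$ and the proxy needs $O(p^{-3/4})$.

In all our ladders the first rung initially has probability $1-o(1/L)$, and $y_\star$ is among the least likely outputs. Relative to the binary ground truth, their partial credit therefore has the form of Harmful Error II.

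> **Beneficial Error II: Mediocre proxy reward for groups of unlikely wrong outputs.**
> Giving increasing partial credit to successively larger and rarer groups of wrong outputs can cut the optimization time from $\Omega(1/p)$ to $p^{-o(1)}$.

This is consistent with [11, Corollary 1], where the same type of error is harmful when applied to a single dominant output.

### 3.3 Exact Speed Limits

For integers $0=M_0<M_1<\dots<M_L$ and $M_{L+1}:=\infty$, put $k_j:=M_j-M_{j-1}$ for $j\le L$, and $q_j:=1-M_{j-1}/M_j$ for $j\le L+1$. Define
$$F(M):=\sum_{j=1}^Lk_j\Big(\frac1{M_j}-\frac1{M_{j+1}}\Big)=\sum_{j=1}^Lq_jq_{j+1},\qquad\kappa_N:=\max_{L\ge1,\;M_L\le N}F(M).\tag{3}$$
For example, $\kappa_1=\kappa_2=1$, $\kappa_3=4/3$ and $\kappa_4=3/2$. Also let
$$c:=\max_{x>1}\frac{(1-1/x)^2}{\ln x}=0.40726\ldots,$$
which is attained at $\tau=3.51\ldots$. Then $\kappa_N=c\ln N+O(1)$ (Lemma 4).

**Theorem 1.** *For every $n\ge2$ there is $C=C(n,\epsilon)$ such that, for all sufficiently small $p$,*
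$$\frac{p^{-1/\kappa_{n-1}}}{\ln^C(1/p)}\le\mathsf T_n(p)\le C\,p^{-1/\kappa_{n-1}}.$$

**Theorem 2.** *As $p\to0$,*
$$\ln\mathsf T(p)=(1+o(1))\sqrt{(2/c)\ln(1/p)}.$$

*Proof sketch (full proofs in Appendices A.3 and A.4).* The upper bounds use ladders with rung sizes $k_j$. If each rung is allowed time $e^H$, then rung $j$ contributes $q_jq_{j+1}H$ to $\ln(1/p)$. With many rungs it is best for their sizes to grow by a factor of $\tau$.

For the lower bounds, we must also handle rewards with gaps at many scales and policies without distinct rungs. We record the conservation law in (2) at one checkpoint per scale of the clock. For each threshold $z$, we split the checkpoints into blocks wherever $V_{\mathrm P}$ rises by at least $z$. Since the reward is fixed and $V_{\mathrm P}$ is monotone, an output can help at threshold $z$ in only one block. A weighted sum of the conservation laws then reduces, for each $z$, to the maximization in (3). ∎

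### 3.4 Perturbed Initial Policies and Sampled Gradients

The ladders above give equal initial probability to outputs on the same rung. We next remove these ties.

For $\gamma>0$, choose outputs, a proxy and nominal logits. Consider all initial logits within $\gamma$ of the nominal ones in every coordinate, and require each of them to satisfy $\pi_0(y_\star)\le p$. Let $\mathsf T^\gamma(p)$ be the infimum, over such choices, of the worst $t_\star$ among these initializations.

We also consider REINFORCE [12], which samples $\hat y\sim\pi_\theta$ and adds $\eta\,r_{\mathrm P}(\hat y)\nabla\ln\pi_\theta(\hat y)$ to $\theta$. Under the binary ground truth it makes no update until it samples $y_\star$, so it needs $\Omega(1/p)$ samples.

**Theorem 3.** *For every fixed $\gamma>0$, as $p\to0$,*
$$\ln\mathsf T^\gamma(p)=(1+o(1))\sqrt{\ln(1/p)\ln\ln(1/p)}.$$
*The upper bound is attained by a ladder with the following further property. For some $\bar T=\mathsf T^\gamma(p)^{1+o(1)}$ and each of the perturbed initializations, REINFORCE with $\eta=\bar T^{-6}$ reaches $\pi(y_\star)\ge1-\epsilon$ within $\bar T^7=p^{-o(1)}$ samples, with probability $1-o(1)$.*

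*Proof sketch (full proof in Appendix A.5).* Without ties, a rung can absorb only a constant amount of logit per output before one member dominates. Rung sizes must then grow by a factor of about $\ln t_\star$, which explains the extra $\ln\ln(1/p)$. The resulting ladder has enough slack to tolerate sampling noise. ∎

**Remark 1.** The speedup occurs under the exact hypotheses of [11, Theorem 2]. Take $\gamma=2$. The first rung of our ladder has two outputs; give them probabilities in ratio $15:1$ and call the likelier one $y_{\mathrm{med}}$. Let $r_{\mathrm G}$ be $1$ on $y_\star$, $0.8$ on $y_{\mathrm{med}}$ and $0$ elsewhere. Assumptions 1 and 2 of [11] then hold for small $p$. The ground truth takes time $\Omega(p^{-14/13})$, their proxy takes $\Omega(1/p)$, and the ladder takes $p^{-o(1)}$.

## 4 Application: When Are Errors on Improbable Outputs Benign?

Suppose that $r_{\mathrm P}=r_{\mathrm G}$ outside a set $\mathcal Z$. Let $\pi_t$ and $\pi^{\mathrm G}_t$ be trained on $r_{\mathrm P}$ and $r_{\mathrm G}$ from a common initialization. For unit-norm features, [11, Proposition 2] keeps the two policies close until time $T$ when $\pi_0(\mathcal Z)\ll e^{-10T}$. For orthonormal features the correct threshold is much larger, though still smaller than every inverse polynomial.

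**Theorem 4.** *The following hold as $T\to\infty$, with $o(1)$ terms that do not depend on the instance.*

- ***Case I: Below the threshold.*** *For all $\mathcal Y,\mathcal Z,\pi_0,r_{\mathrm P},r_{\mathrm G}$ as above and all $t\le T$,*
$$\mathrm{TV}(\pi_t,\pi_t^{\mathrm G})\le\pi_0(\mathcal Z)\cdot\exp\big((c/2+o(1))\ln^2T\big).$$
- ***Case II: At the threshold.*** *There is an instance with $\mathcal Z=\{z\}$, $r_{\mathrm G}(z)=-1$ and $\pi_0(z)\le\exp(-(c/2-o(1))\ln^2T)$ in which, at some time $t\le T$, $\pi_t(z)\ge1-\epsilon$ and $\pi^{\mathrm G}_t(z)=o(1)$.*

*Proof sketch (full proof in Appendix A.6).* At equal clock values $s$, the logits of the two flows differ by $O(s\,\pi_0(\mathcal Z))$, and the proof of Theorem 2 bounds $s(T)$. For Case II, we place $z$ at the top of a ladder. ∎

## 5 Related Work

**Imperfect rewards for policy gradient.** The closest work is [11], whose setting and categorization we adopt. It notes that mediocre proxy reward for a poor output can help when that output's features are highly similar to those of $y_\star$, and its time bounds are $O(1/p)$ in that case too. Ladders need no similarity. Razin et al. [9] lower bound the optimization time through the initial reward variance, which depends on the proxy. Our lower bounds hold for all proxies at once.

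**Dynamics of softmax policies.** Mei et al. [4, 5] analyzed convergence and attraction to suboptimal outputs, and Li et al. [3] proved exponential lower bounds in MDPs. Mei and Osband [6] speed up escape by changing the update rule, which we leave unchanged. Conservation of the logit sum is standard. Barzdukas et al. [1] used exponentials of negated logits to show that differences among tied optimal components are amplified. We regard Proposition 1 as a tool and do not claim it as a contribution.

**Reaching unlikely outputs.** Favoring unlikely outputs is an established exploration heuristic [2, 8], and the redistribution of probability under negative updates has been studied in [10, 13]. Mousavi-Hosseini and Erdogdu [7] proved query lower bounds for binary outcome rewards in terms of base model likelihood. Our examples do not conflict with these, since they use graded rewards and only $p^{-o(1)}$ outputs.

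## 6 Conclusion

We determined how fast a fixed proxy reward can bring policy gradient to an improbable output when features are orthonormal. The time $1/p$ is optimal up to logarithmic factors for two or three outputs, and for no larger number. Errors of a type that is harmful on one dominant output attain the largest possible benefit when spread over suitable groups.

### 6.1 Limitations and Future Work

**Designed instances.** The lower bounds of Theorems 1 and 2 hold for every initial policy, but the upper bounds are examples. They need well-separated probability levels and a proxy adapted to them. We report no experiments and do not claim that language models have this structure.

**Scope.** We consider one input, orthonormal features and no regularization. In particular, Theorem 4 does not replace [11, Proposition 2] for general features. Theorem 1 leaves a polylogarithmic gap, and the exponent $7$ in Theorem 3 is not optimized.

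## A Deferred Proofs

### A.1 Notation

We write $r_y:=r_{\mathrm P}(y)$, $V(s)$ for the expected proxy reward at clock $s$, and $\ln^+x:=\max\{0,\ln x\}$. Adding a constant to all initial logits leaves the policies $\pi_t$ unchanged. We call the logits *normalized* if $w_y=1/\pi_0(y)$. Implicit constants may depend on $\epsilon$ and $\gamma$, and $H$ is always sufficiently large.

### A.2 Proof of Proposition 1

By (1), $\frac d{dt}u_y=(V-r_y)/Z$ and $\frac d{dt}\sum_yf_t(y)=0$, which gives (2). Also $\frac d{dt}V=\|\nabla V_{\mathrm P}\|^2\ge0$.

Suppose the clock were bounded. Then every $u_y$ would be bounded above, and hence bounded away from zero by conservation. So $Z$ would be bounded, forcing $s(t)\to\infty$, a contradiction. ∎

### A.3 Proof of the Upper Bounds in Theorems 1 and 2

Take a sequence $M$ as in (3), rung sizes $k_1,\dots,k_L$ and $k_{L+1}:=1$. Given $h_1,\dots,h_L$, define
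$$a_1:=0,\qquad a_{j+1}-a_j:=\frac{k_jh_j-k_{j-1}h_{j-1}}{M_j},\qquad k_0h_0:=0.$$
Induction and summation by parts give
$$\sum_{i\le j}k_i(a_{j+1}-a_i)=k_jh_j,\qquad a_{L+1}=\sum_{j=1}^Lq_jq_{j+1}h_j.\tag{4}$$
Set $w_y=W_j:=e^{a_j}$ on rung $j$. Then $\pi_0(y_\star)\le e^{-a_{L+1}}$.

**Lemma 1.** *Suppose $a_1\le\dots\le a_{L+1}$. With $\Gamma:=2L$ and $S:=\Gamma M_LW_{L+1}/\epsilon$,*
$$\epsilon\,t_\star\le\sum_{j=1}^Lk_j\Big[(2\Gamma)^{1/q_j}e^{h_j}\prod_{i>j}\Big(1+\frac{\Gamma W_{j+1}}{W_i}\Big)^{k_i/k_j}+\Gamma\ln S\Big].\tag{5}$$

*Proof.* By (2), the outputs of rung $i$ share one value $u_i$, and $u_i\le W_i+s$. Fix $j\le L$. For $s\le\Gamma W_{j+1}$, conservation gives
$$\frac1{u_j}\le\frac1{W_j}\prod_{i\ne j}\Big(1+\frac{\Gamma W_{j+1}}{W_i}\Big)^{k_i/k_j}.$$
For $i<j$, bound the base by $2\Gamma W_{j+1}/W_i$. By (4), $\int_0^{\Gamma W_{j+1}}ds/u_j$ is then at most the first term in the bracket.

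For $s\ge\Gamma W_{j+1}$,
$$u_j>u_j-u_{j+1}=W_j-W_{j+1}+2s/\Gamma\ge s/\Gamma,$$
so the rest of the integral up to $S$ is at most $\Gamma\ln S$.

Since $y_\star$ has maximal reward, $u_{L+1}\le W_{L+1}$. At clock $S$, the odds against $y_\star$ are therefore at most $M_L\Gamma W_{L+1}/S=\epsilon$, so $s(t_\star)\le S$. Before $t_\star$ we have $\epsilon Z\le\sum_{j\le L}k_j/u_j$. Integrating proves (5). ∎

**Theorem 1.** By Lemma 4(c), choose $M$ with $F(M)=\kappa_{n-1}$, $M_L=n-1$ and increasing $k_1,\dots,k_L$. Set every $h_j$ to $H:=\ln(1/p)/\kappa_{n-1}$. The $a_j$ increase, $a_{L+1}=\ln(1/p)$, and (5) gives $t_\star=O_n(e^H)$. ∎

**Theorem 2.** Take $k_j=\lfloor\tau^j\rfloor$, $h_j=H-j\ln\tau$ and $L=\lfloor(H-\sqrt H)/\ln\tau\rfloor$. Then $h_j\ge\sqrt H$ and $k_je^{h_j}\le e^H$. We have $a_2-a_1=h_1$, and for $j\ge2$ Lemma 4(b) gives
$$a_{j+1}-a_j\ge\tfrac23\big(h_j-\tfrac13h_{j-1}\big)\ge\sqrt H/3 .$$
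The logarithm of the product in (5) is thus at most
$$\sum_{d\ge1}5^d\ln\big(1+\Gamma e^{-(d-1)\sqrt H/3}\big)=O(\ln H).$$
Since $q_j\ge2/3$ and $\ln S=O(H^2)$, we get $t_\star\le e^HH^{O(1)}$. Finally, by (4),
$$a_{L+1}=(1+o(1))\Big(1-\frac1\tau\Big)^2\frac{H^2}{2\ln\tau}=\Big(\frac c2+o(1)\Big)H^2 .$$
So some $H=(1+o(1))\sqrt{(2/c)\ln(1/p)}$ ensures $\pi_0(y_\star)\le p$. ∎

### A.4 Proof of the Lower Bounds in Theorems 1 and 2

Fix any instance with normalized logits, and a time $T=e^H$. Define a hard and a soft count of likely outputs:
$$\chi(x):=|\{y:w_y\le x\}|,\qquad\nu(x):=\sum\nolimits_y\min\{1,x/w_y\}.$$
The function $\nu$ is continuous and non-decreasing, with $\nu(1)=1$ and $\chi\le\nu$. Moreover,
$$\nu(x)\le3T\ \text{ for }x\le s(T),\qquad\chi(x')\ge\nu(x)-\frac x{x'}\nu(x')\ \text{ for }x\le x'.\tag{6}$$
The first bound follows from $T\ge\int_0^xZ\,ds\ge\sum_yx/(w_y+2x)$. The second follows by splitting $\nu(x)$ according to whether $w_y\le x'$.

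**Step 1: checkpoints.** For $1\le X\le s(T)$, define
$$R:=\{y:w_y\le4X\},\qquad\bar\nu:=\nu(4X)\ge|R|,\qquad\mu:=\min\{1,\bar\nu/T\}\ge1/T,$$
$$U_y(s):=u_y(s)+s|r_y-V(s)|+\mu s,\qquad\beta(s):=\int_0^s\big(V(s)-V(s')\big)ds'\ge0 .$$
By (2), $w_y-\beta(s)=u_y(s)+s(r_y-V(s))$. Hence
$$U_y(s)\ge|w_y-\beta(s)|+\mu s.\tag{7}$$

**Lemma 2.** *For every $x\in(0,X/e]$ there is $s\in[x,ex]$ with*
$$\sum_{y\in R}\ln\frac{U_y(s)}{w_y}\le O(\bar\nu\ln H).\tag{8}$$

*Proof.* For $y\notin R$ and $s\le X$, we have $\ln(u_y/w_y)\ge\ln(1-2X/w_y)\ge-4X/w_y$. By conservation, $\sum_{y\in R}\ln(u_y/w_y)\le\bar\nu$.

Put $\tilde u_y:=u_y+\mu x$, and average over $[x,ex]$ with the probability measure $ds/s$. Since $\ln(\tilde u_y/u_y)\le\mu x/u_y$, the average of $\sum_{y\in R}\ln(\tilde u_y/u_y)$ is at most $\mu\int_x^{ex}Z\,ds\le\mu T\le\bar\nu$.

Next, $U_y/\tilde u_y\le e+s|u_y'|/\tilde u_y$. The average of $s|u_y'|/\tilde u_y$ is the total variation of $\ln\tilde u_y$ on $[x,ex]$. The function $\tilde u_y$ is convex, $2$-Lipschitz and at least $x/T$, so this variation is at most $2\ln(1+4T)$. By Jensen's inequality, the average of $\ln(U_y/\tilde u_y)$ is $O(\ln H)$.

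Adding the three bounds shows that (8) holds on average, and hence at some $s$. ∎

**Step 2: the length of a window.** This is the core of the proof.

**Lemma 3.** *Let $0\le a\le b\le a+H^3$, $X:=e^b\le s(T)$ and $n_0:=\chi(e^a)\ge1$. With $R$ and $\bar\nu$ as above,*
$$b-a\le\min\Big\{\kappa_{|R|},\,1+c\ln\frac{\bar\nu}{n_0}\Big\}\ln^+\frac T{\bar\nu}+O\Big(\frac{\bar\nu}{n_0}\ln H\Big).\tag{9}$$

*Proof.* We may assume $J:=\lfloor b-a\rfloor-1\ge0$. For $0\le j\le J$, let $x_j:=e^{a+j}$ and take $s_j\in[x_j,ex_j]$ from Lemma 2. Put $v_j:=V(s_j)$, $\delta_0:=2$, and $\delta_j:=v_j-v_{j-1}\in[0,2]$ for $j\ge1$.

Let $K:=2e(J+1)$. For $y\in R$, let $j(y)$ be the least $j$ with $w_y\le Kx_j\delta_j$, or $\infty$ if there is none. Let $N_j:=|\{y\in R:j(y)\le j\}|$, so that $n_0\le N_0\le\dots\le N_J\le|R|$. We bound each term of (8) at $s_j$ from below.

*Outputs with $j(y)>j$.* Monotonicity of $V$ gives $v_j-V(s)\le\sum_{l\le j}\delta_l\mathbb 1[s\le s_l]$ for $s\le s_j$. Therefore
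$$\beta(s_j)\le\sum_{l\le j}s_l\delta_l\le e(J+1)w_y/K=w_y/2 .$$
By (7), $\ln(U_y(s_j)/w_y)\ge-\ln2$.

*Outputs with $j(y)\le j$.* Let $i(y)\in\{0,\dots,J\}$ minimize $|r_y-v_i|$. Let $d(i,j)$ be the largest $\delta_l$ with $\min\{i,j\}<l\le\max\{i,j\}$, and let $d(j,j):=0$. Then
$$d(i(y),j)\le|v_{i(y)}-v_j|\le2|r_y-v_j|,$$
so $U_y(s_j)\ge\frac12x_j\max\{d(i(y),j),2\mu\}$. Since $w_y\le Kx_{j(y)}\delta_{j(y)}$,
$$\ln\frac{U_y(s_j)}{w_y}\ge j-j(y)-\ln(2K)-\int_{2\mu}^2\mathbb 1\big[d(i(y),j)<z\le\delta_{j(y)}\big]\frac{dz}z .$$

Let $m_j(z)$ count the $y\in R$ with $j(y)\le j$ and $d(i(y),j)<z\le\delta_{j(y)}$. Note that $\sum_{y:j(y)\le j}(j-j(y))=\sum_{l<j}N_l$ and $\ln K=O(\ln H)$. Inserting both cases into (8) yields
$$\sum_{l<j}N_l\le\int_{2\mu}^2m_j(z)\frac{dz}z+O(\bar\nu\ln H).\tag{10}$$

Multiply (10) by $\lambda_j:=1/N_j-1/N_{j+1}\ge0$, where $N_{J+1}:=\infty$, and sum over $j$. The weights sum to $1/N_0\le1/n_0$. Using $x\ge1+\ln x$, the left side becomes
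$$\sum_{l<J}\frac{N_l}{N_{l+1}}\ge J-\ln\frac{N_J}{N_0}\ge b-a-2-\frac{\bar\nu}{n_0}.$$
Since $\int_{2\mu}^2dz/z=\ln^+(T/\bar\nu)$, it remains to bound $\sum_j\lambda_jm_j(z)$ by the minimum in (9) for each $z\in[2\mu,2]$.

Let $0=j_1<\dots<j_L$ be the indices with $\delta_j\ge z$, and let $j_{L+1}:=J+1$. They split $\{0,\dots,J\}$ into blocks $[j_k,j_{k+1})$, and $d(i,j)<z$ exactly when $i$ and $j$ share a block. For $j$ in block $k$, the outputs counted by $m_j(z)$ are thus those with
$$i(y)\in[j_k,j_{k+1})\qquad\text{and}\qquad j(y)\in\{j_1,\dots,j_k\}.$$
This set depends only on $k$; denote its size by $\hat m_k$. The first condition makes the sets of different blocks disjoint. The second then gives $\hat m_1+\dots+\hat m_k\le N_{j_k}=:M_k$. By Lemma 5,
$$\sum_j\lambda_jm_j(z)=\sum_{k=1}^L\hat m_k\Big(\frac1{M_k}-\frac1{M_{k+1}}\Big)\le F(M')$$
for a strictly increasing sequence $M'$ of integers in $[n_0,|R|]$. The definition of $\kappa_{|R|}$ and Lemma 4(a) finish the proof. ∎

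**Step 3: a uniform bound on the clock.** Assume $s(T)\ge1$, since otherwise the bound (12) below is trivial. Put
$$B:=\min\{\ln s(T),H^2\},\qquad g(\sigma):=\ln\nu(e^\sigma),\qquad\ell:=\tfrac12\ln H.$$
Let $\sigma_k$ be the first $\sigma\in[0,B]$ with $g(\sigma)=k\ell$, or $B$ if there is none. Then $\sigma_0=0$, and by (6) $\sigma_k=B$ once $k\ell>H+\ln3$. We claim that
$$\sigma_{k+1}-\sigma_k\le(c\ell+2)\max\{0,H-k\ell\}+O(\sqrt H\ln H).\tag{11}$$

Take $a=\sigma_k+\ell+\ln2$ and $b=\sigma_{k+1}-\ln4$. If $a>b$, the claim is immediate. Otherwise $e^{k\ell}\le\bar\nu\le e^{(k+1)\ell}$, and (6) with $x=e^{\sigma_k}$ and $x'=e^a$ gives $n_0\ge e^{k\ell}/2$. In particular the integer $n_0$ is positive and $\bar\nu/n_0\le2\sqrt H$. Lemma 3 now gives (11).

Summing (11) over $k$ yields $B\le\frac c2H^2+O(H^2/\ln H)<H^2$. Hence, uniformly over all instances,
$$\ln s(T)\le(c/2+o(1))\ln^2T.\tag{12}$$

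**Step 4: completing the proofs.** Let $\pi_0(y_\star)\le p<1/6$. Since $w_y\ge1$, we have $u_y\le w_y(1+2s)$, so $Z\ge1/(1+2s)$. If $s\le1/(9p)$, then $u_{y_\star}\ge7/(9p)$, and so $\pi(y_\star)\le(9p+2)/7<1/2$. Therefore
$$s(t_\star)\ge1/(9p).\tag{13}$$

Assume $t_\star<\infty$, and let $T:=\max\{t_\star,\exp(\ln^{1/3}(1/p))\}$. Combining (12) and (13) gives $\ln T\ge(1-o(1))\sqrt{(2/c)\ln(1/p)}$. For small $p$ this forces $T=t_\star$, which proves Theorem 2.

For Theorem 1, apply Lemma 3 with $a=\ln n$ and $b=\ln(1/(9p))$. Then $n_0\ge1$, $1\le\bar\nu\le n$ and $y_\star\notin R$. We obtain $\ln(1/p)\le\kappa_{n-1}\ln t_\star+O_n(\ln\ln t_\star)$, which implies the stated bound. ∎

### A.5 Proof of Theorem 3

#### A.5.1 Upper Bound

Let $\rho:=e^{2\gamma}$, $G:=\lceil32\rho H\rceil$ and $k_j:=2G^{j-1}$. Let $L$ be the largest $j$ with $k_j\le e^H$. Use the ladder with rung sizes $k_1,\dots,k_L,1$, which has $n\le2e^H$ outputs.

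Put $W_1:=1$ and $W_{j+1}:=W_je^H/k_j$, and give rung $j$ the nominal logit $-\ln W_j-\gamma$. Every perturbed initialization then has $w_y\in[W_j,\rho W_j]$ on rung $j$, so $\pi_0(y_\star)\le\rho/W_{L+1}$. Also,
$$\ln W_{L+1}=\sum_{j\le L}(H-\ln k_j)=(1+o(1))\frac{H^2}{2\ln H}.$$
Thus some $H=(1+o(1))\sqrt{\ln(1/p)\ln\ln(1/p)}$ ensures $\pi_0(y_\star)\le p$. Set $\bar T:=e^HH^4$, $\delta:=e^{-2H}$ and $\Gamma:=4\rho L$.

**Step 1: an approximate form of (2).** We show that, throughout training, $\sum_y\ln(u_y/w_y)=0$ and there is $b\in[0,s]$ with
$$|u_y-(w_y-sr_y+b)|\le\delta(w_y+s)\quad\text{for all }y.\tag{14}$$
For gradient flow this holds without error, with $b=\int_0^sV\,ds'$.

For REINFORCE, index the steps by $m\le\bar T^7$, and put $s_m:=\sum_{i<m}\eta/Z_i$ and $b_m:=\sum_{i<m}\eta V_i/Z_i$. Step $m$ adds $\eta g_m$ to the logit of $y$, where
$$g_m=r_{\hat y}\big(\mathbb 1[\hat y=y]-\pi_m(y)\big)\in[-1,1].$$
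These increments sum to zero over $y$, so conservation is exact.

Fix $y$, and write $u_m$ for $u_y$ at step $m$. The conditional mean of $g_m$ is $\bar g_m=(r_y-V_m)/(Z_mu_m)$. With $\xi_m:=e^{-\eta g_m}-1+\eta\bar g_m$, we therefore have
$$u_m-(w_y-s_mr_y+b_m)=\sum_{i<m}u_i\xi_i .$$
Here $|\xi_m|\le3\eta$, and the conditional mean of $\xi_m$ lies in $[0,\eta^2]$.

Let $Y_m:=\sum_{i<m}\min\{3,u_i/(w_y+s_i)\}\,\xi_i$. Its total drift is at most $3\bar T^{-5}\le\delta/4$, and its martingale increments are at most $12\eta$ in absolute value. By the maximal Azuma–Hoeffding inequality,
$$\Pr\big[\max\nolimits_m|Y_m|>\delta/2\big]\le2\exp(-\delta^2\bar T^5/4608)\le2\exp(-e^H).$$
So with probability $1-o(1)$, $\max_m|Y_m|\le\delta/2$ for every $y$.

On this event, (14) follows by induction. If it holds before step $m$, then $u_i\le2(w_y+s_i)$ for $i<m$, so the error at step $m$ equals $\sum_{i<m}(w_y+s_i)(Y_{i+1}-Y_i)$. Since $s_i$ increases, summation by parts bounds this by $\delta(w_y+s_m)$ in absolute value.

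**Step 2: if $j\le L$ and $s\le\Gamma W_{j+1}$, then $u_y\ge W_j/2$ on rung $j$.** On this rung the error in (14) is at most $\delta(\rho+\Gamma e^H)W_j\le W_j/8$. Suppose some output on it has $u_y<W_j/2$. Then $b-sr_y\le-3W_j/8$. We bound the three parts of $\sum_z\ln(u_z/w_z)$.

- On rung $j$, $u_z\le w_z-W_j/4$. The contribution is at most $-k_j/(4\rho)$.
- On higher rungs, $b-sr_z<0$ and $s\le\Gamma w_z$. The contribution is at most $n\delta(1+\Gamma)=o(1)$.
- On rung $j-d$, $u_z/w_z\le2(1+\Gamma e^{(d+1)H})\le e^{(d+2)H}$. The lower rungs contribute at most $k_jH\sum_{d\ge1}(d+2)G^{-d}\le4k_jH/G\le k_j/(8\rho)$.

The total is negative, contradicting conservation.

**Step 3: if $j\le L$ and $s\ge\Gamma W_{j+1}$, then $u_y\ge s/\Gamma$ on rung $j$.** Take $z$ on rung $j+1$. Since $w_y,w_z\le\rho s/\Gamma$, (14) gives
$$u_y>u_y-u_z\ge s/L-\rho s/\Gamma-4\delta s\ge s/\Gamma .$$

**Step 4: bounding the time.** By (14), $u_{y_\star}\le2\rho W_{L+1}+\delta s$. For $s\ge S:=4\rho\Gamma nW_{L+1}/\epsilon$, Step 3 bounds the odds against $y_\star$ by $\epsilon/2+n\Gamma\delta\le\epsilon$. So as long as $\pi(y_\star)<1-\epsilon$, we have $s<S$ and
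$$\epsilon Z\le\bar Z(s):=\sum_{j\le L}k_j\cdot\begin{cases}2/W_j,&s\le\Gamma W_{j+1},\\ \Gamma/s,&s>\Gamma W_{j+1}.\end{cases}$$
The function $\bar Z$ is non-increasing, and
$$\int_0^S\bar Z\,ds\le2L\Gamma e^H+n\Gamma\ln S\le e^HH^3.$$
For gradient flow this gives $t_\star\le e^HH^3/\epsilon\le\bar T$.

For REINFORCE, $s_{m+1}-s_m\ge\epsilon\eta/\bar Z(s_m)$ before success. Hence
$$\int_{s_m}^{s_{m+1}}\bar Z\,ds\ge\epsilon\eta\frac{\bar Z(s_{m+1})}{\bar Z(s_m)}\ge\epsilon\eta\Big(1+\ln\frac{\bar Z(s_{m+1})}{\bar Z(s_m)}\Big).$$
If there is no success up to and including step $m$, summing gives
$$\eta m\le e^HH^3/\epsilon+\eta\ln\big(\bar Z(0)/\bar Z(S)\big)<\bar T/2.$$
So success occurs within $\bar T^7$ steps. ∎

#### A.5.2 Lower Bound

We may assume $\gamma\le1$. Cut the real line into bins of length $\gamma$. If a bin contains $k$ nominal logits, move them to $k$ points of that bin spaced $\gamma/k$ apart. This is an admissible perturbation. Normalize it, and use the notation of Appendix A.4.

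**Step 1: spread logits absorb little.** For $x\ge1$ with $X:=ex\le s(T)$, we claim that
$$\sum\nolimits_y\ln^+(\mu x/w_y)\le O(\bar\nu\ln H+H).\tag{15}$$
Take $s$ from Lemma 2. The nonzero terms of (15) belong to $R$, and $U_y\ge\mu x$. By (8), it therefore suffices to show that $\sum_{y\in R}\ln^+(w_y/U_y)=O(\bar\nu+H)$.

By (7), these terms vanish if $\beta(s)=0$. Otherwise each is at most $\ln(4eT)$, and also at most $\ln\big(2/\min\{1,|\ln(w_y/\beta(s))|\}\big)$.

The bins meeting $R$ contain at most $e\bar\nu$ outputs in total. In a bin with $k$ outputs, the $(m+1)$-th smallest value of $|\ln(w_y/\beta(s))|$ is at least $m\gamma/(2k)$. All its outputs but the closest thus contribute at most $\sum_{m=1}^{k-1}\ln(4k/(m\gamma))=O(k)$. The closest contributes at most $\ln2$, except in $O(1)$ bins, where it contributes $O(H)$. This proves (15).

**Step 2: growth of the count.** Let $\Delta:=H/\ln H$ and $\ell':=\ln H-3\ln\ln H$. Suppose that $g(\sigma)\ge\ln H$ and
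$$\sigma':=\sigma+\max\{0,H-g(\sigma)\}+2\Delta+3\le\ln s(T).$$
We claim that $g(\sigma')\ge g(\sigma)+\ell'$.

If not, then (6) gives $\chi(e^{\sigma+\Delta})\ge\nu(e^\sigma)/2$. Apply (15) with $x=e^{\sigma'-3}$. Here $H\le\nu(e^\sigma)\le\bar\nu\le\nu(e^{\sigma'})$, and hence $\mu x\ge e^{\sigma+2\Delta}$. We obtain
$$\Delta\,\nu(e^\sigma)/2\le O\big(\nu(e^{\sigma'})\ln H\big).$$
So $\nu(e^{\sigma'})/\nu(e^\sigma)=\Omega(H/\ln^2H)$, which exceeds $e^{\ell'}$. This contradiction proves the claim.

**Step 3: completing the proof.** By (11), $\sigma_2=O(H\ln H)$, and either $\sigma_2=\ln s(T)$ or $g(\sigma_2)=\ln H$. In the latter case, iterate Step 2 from $\sigma_2$. By (6), the iteration passes $\ln s(T)$ within $O(H/\ln H)$ steps. Thus
$$\ln s(T)\le O(H\ln H)+\sum_{k\ge0}\max\{0,H-k\ell'\}+O\Big(\frac{H\Delta}{\ln H}\Big)=(1+o(1))\frac{H^2}{2\ln H}.$$
Together with (13), this gives $\ln t_\star\ge(1-o(1))\sqrt{\ln(1/p)\ln\ln(1/p)}$. ∎

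### A.6 Proof of Theorem 4

**Case I.** Normalize the logits, and let $\alpha:=s(T)\pi_0(\mathcal Z)$, where $s$ is the clock of the proxy flow. We show that $\mathrm{TV}(\pi_t,\pi_t^{\mathrm G})\le80\alpha T$ for $T\ge1$, which suffices by (12). We may assume $\alpha\le1/8$.

Compare the two flows at a common value $s\le s(T)$ of their respective clocks. For $z\in\mathcal Z$, both satisfy $|\ln(u_z/w_z)|\le4s/w_z$. Therefore
$$\sum_{z\in\mathcal Z}|\ln(u_z/u_z^{\mathrm G})|\le8\alpha.$$
For $y\notin\mathcal Z$, (2) shows that $u_y-u_y^{\mathrm G}$ does not depend on $y$. The corresponding terms $\ln(u_y/u_y^{\mathrm G})$ thus share a sign, and by conservation their absolute values also sum to at most $8\alpha$. In particular, $|\ln(Z/Z^{\mathrm G})|\le8\alpha$.

If the proxy flow reaches clock $s$ at time $t\le T$, the other flow therefore reaches it at a time within $(e^{8\alpha}-1)T\le16\alpha T$ of $t$. Logits move at speed at most $2$. So at time $t$, each logit differs between the flows by at most $8\alpha+32\alpha T\le40\alpha T$. This gives $\mathrm{TV}\le1-e^{-80\alpha T}\le80\alpha T$.

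**Case II.** Take the ladder from the proof of Theorem 2, with $H=(1-o(1))\ln T$ chosen so that $t_\star\le T$, and call its top output $z$. Let $r_{\mathrm G}$ equal the ladder reward, except that $r_{\mathrm G}(z)=-1$.

Under $r_{\mathrm G}$, rung $L$ has maximal reward and $z$ has minimal reward. So $u_L^{\mathrm G}\le W_L$ and $u_z^{\mathrm G}\ge W_{L+1}$. Hence $\pi_t^{\mathrm G}(z)\le e^{-\sqrt H/3}$ for all $t$, whereas $\pi_{t_\star}(z)\ge1-\epsilon$. ∎

### A.7 Auxiliary Lemmas

**Lemma 4.**

*(a) $F(M)\le1+c\ln(M_L/M_1)$.*

*(b) If $k_j=\lfloor\tau^j\rfloor$, then $3\le k_{j+1}/k_j\le5$ for $j<L$. For $j\le L$, $q_j\ge2/3$ and $q_j=1-1/\tau+O(j\tau^{-j})$. Consequently, $\kappa_N=c\ln N+O(1)$.*

*(c) The maximum $\kappa_N$ is attained by a sequence with $M_L=N$ and $k_1<\dots<k_L$.*

*Proof.* (a) Use $q_jq_{j+1}\le(q_j^2+q_{j+1}^2)/2$, together with $q_1=q_{L+1}=1$ and $q_j^2\le c\ln(M_j/M_{j-1})$ for $2\le j\le L$.

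(b) We have $3\tau^j\le\tau^{j+1}-1\le k_{j+1}\le\tau(k_j+1)\le5k_j$. This gives the ratio bounds and $M_j\le\frac32k_j$. The estimate for $q_j=k_j/M_j$ follows from $M_j=\tau^{j+1}/(\tau-1)+O(j)$. Thus $F(M)=L(1-1/\tau)^2+O(1)=c\ln M_L+O(1)$. Taking the largest $L$ with $M_L\le N$ and using (a) gives the formula for $\kappa_N$.

(c) Take a maximizer of least length. If $L=1$, then $F=1$ for every $M_1$, so we may take $M_1=N$. If $L\ge2$, then $F$ is strictly increasing in $M_L$, so $M_L=N$. Put $\omega_j:=1/M_j-1/M_{j+1}$ and $\omega_{L+1}:=0$. For $j\ge2$, deleting $M_j$ changes $F$ by $(k_{j-1}-k_j)\omega_j+k_j\omega_{j+1}$. By minimality this is negative, so $k_j>k_{j-1}$. ∎

**Lemma 5.** *Let $1\le M_1\le\dots\le M_L$ be integers and $M_{L+1}=\infty$. Let $m_k\ge0$ satisfy $m_1+\dots+m_k\le M_k$ for all $k\le L$. Then there is a nonempty, strictly increasing subsequence $M'$ of $M_1,\dots,M_L$ with*
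$$\sum_{k=1}^Lm_k\Big(\frac1{M_k}-\frac1{M_{k+1}}\Big)\le F(M').$$

*Proof.* Put $\omega_k:=1/M_k-1/M_{k+1}$ and $\omega_{L+1}:=0$. If $\omega_k\le\omega_{k+1}$ for some $k<L$, add $m_k$ to $m_{k+1}$ and delete index $k$. The constraints persist and no remaining weight decreases, so the sum does not decrease.

Repeat until $\omega_1>\dots>\omega_L>0$. The remaining sequence $M'$ is strictly increasing, and summation by parts gives
$$\sum_km_k\omega_k=\sum_k(m_1+\dots+m_k)(\omega_k-\omega_{k+1})\le\sum_kM'_k(\omega_k-\omega_{k+1})=F(M').\qquad∎$$
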